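# Embedding the Connectivity Metric over Doubling, Minor-Free and Other Decomposable Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Connectivity Metric (CM) between two finite sets is the length of the shortest graph on their union that connects every point of either set to the other set. Indyk and Thaper proposed this distance, and noted that their logarithmic-distortion embedding of the Earth-Mover Distance (EMD) into $\ell_1$ can be adapted to it.

We show that, for a large class of ground spaces, the only obstacle to embedding CM is the ground space itself. Suppose a finite metric space has padded decompositions with parameter $\beta\ge2$ and embeds into $\ell_1$ with distortion $D$. Then CM on its nonempty subsets embeds into $\ell_1$ with distortion $\beta^{O(1)}D$. This determines the distortion of CM, up to a constant factor, over every space of bounded doubling dimension and every graph excluding a fixed minor. The same statement for EMD is false already in the plane. We do not give an efficient algorithm for computing the embedding.

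## 1 Introduction

Edge maps, point clouds and color palettes are all finite subsets of a ground metric space $(X,d)$. One way to search such objects is to map them into $\ell_1$ and hash the resulting vectors. This raises two questions:

- Which distances between sets can be embedded into $\ell_1$ with constant distortion?
- How does the answer depend on the ground space?

For the Earth-Mover Distance, the embeddings of [Cha02, IT03] lose a logarithmic factor. This loss is unavoidable even when $X$ is the planar grid [GO26], although the grid itself is a subset of $\ell_1$.

At the end of their paper, Indyk and Thaper [IT03] proposed a second distance. For nonempty finite $P,Q\subseteq X$, the *Connectivity Metric* $CM(P,Q)$ is the least total edge length of a graph on $P\cup Q$ in which every component meets both $P$ and $Q$. Allowing extra vertices changes the value by a factor of at most 2, and makes the triangle inequality exact. Informally, CM is the cost of turning $P$ into $Q$ when points may split and merge.

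Indyk and Thaper embed CM over $\mathbb R^k$ by recording the occupied cells of a hierarchy of randomly shifted grids. For fixed $k$ the distortion is $O(\log\Delta)$, where $\Delta$ is the ratio of the largest distance to the smallest. Using the trees of [FRT04] in place of grids gives $O(\log|X|)$ for any finite $X$.

In this paper we remove the logarithm whenever the ground space has padded decompositions. We use this standard condition in the following form.

**Definition 1** *A finite metric space is $\beta$-decomposable if for every $r>0$ it has a random family of subsets, called cores with separation $r$, such that: each core has diameter at most $\beta r$; distinct cores are more than $r$ apart; and each point lies in a core with probability at least $1/2$.*

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $X$ be a finite $\beta$-decomposable space, $\beta\ge2$, that embeds into $\ell_1$ with distortion $D$. Then there is a map $f$ from the nonempty subsets of $X$ into $\ell_1$ such that*
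$$CM(P,Q)\le\|f(P)-f(Q)\|_1\le\beta^CD\cdot CM(P,Q)\qquad\text{for all }P,Q.$$

The singletons form an isometric copy of $X$. So for bounded $\beta$, the optimal distortions of $X$ and of CM over $X$ agree up to a constant factor. This covers doubling spaces and minor-free graphs. By compactness [BDK66], the theorem also embeds the finite subsets of an infinite space into an $L_1$ space, provided that they all satisfy the hypotheses with the same $\beta$ and $D$. Section 4 shows that the dependence on $\beta$ must be at least linear.

**Our techniques.** The grid embedding loses a logarithm because a small motion of one point is charged at every scale. We first switch off the coordinates at those places and scales where the set is *flat*, that is, where it looks like a point or an unbroken curve. This is not enough, since a point may lie near gaps or branchings at every scale.

We therefore give a discount. A motion that has $m$ non-flat scales below the current one is charged only $\lambda^m$ times its length, for a fixed $\lambda<1$. The charges over all scales then form a geometric series. The main difficulty is to show that the discount cannot be exploited. Our *sweeping lemma*, valid in every metric space, says that crossing an empty region still costs essentially its full width. The reason is that the gaps and branchings which earn a discount must first be built, and building them costs more than they save. The coordinates of our embedding are made from discounted distances.

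The principle that a connected set pays extra length wherever it is not flat comes from Jones's traveling salesman theorem [Jon90]; Naor and Peres [NP11] used that theorem to construct embeddings. The sweeping lemma is a weighted form of the principle for sets that change in time. We also use the Lipschitz extension method of Lee and Naor [LN05].

**Distances between point sets.** Up to constant factors, CM coincides with the metric infimum of the link distance of Eiter and Mannila [EM97], and with the $\ell^1$-metric on finite subsets studied in [BBG20]. It is also within a factor 2 of the largest metric below the Chamfer distance $\sum_{p\in P}d(p,Q)+\sum_{q\in Q}d(q,P)$. Thus it describes the most that a map can preserve if it does not expand Chamfer distances.

A similar-looking distance is the length of a shortest tour from a base point through $P\triangle Q$, which arises in lamplighter groups. Like EMD, and unlike CM, it requires logarithmic distortion over the planar grid [ACC+26].

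## 2 The embedding

In this section we define the discounted cost, construct the embedding, and bound its distortion. The sweeping lemma is proved in Section 3. We write $B(z,r)$ for a closed ball and $B^\circ(z,r)$ for an open one.

### 2.1 Discounted cost

Let $Y$ be any metric space. Fix $\delta>0$, an integer $A\ge1$, and numbers $g_0\ge2\delta$ and $g_j\ge100g_{j-1}$. Put
$$w_j=100g_j,\qquad R_j=Aw_j,\qquad\lambda=1-\frac1{6000(A+1)}.$$

**Definition 2** *A finite set $P\subseteq Y$ is $j$-flat in $\Omega\subseteq Y$ if:*

- *(F1) any $p,q\in P\cap\Omega$ are joined by a chain of points of $P$ with consecutive distances at most $w_j$, all within distance $200\,d(p,q)+w_j$ of $p$;*
- *(F2) $P\cap\Omega$ is a union of at most $200A$ sets of diameter at most $w_j$.*

Flatness in $\Omega$ implies flatness in every subset of $\Omega$. It holds whenever $P\cap\Omega$ has diameter at most $w_j$.

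A *step* inserts or deletes one point $y$, called its *site*. Its *length* is the distance from $y$ to the smaller of the two sets involved. The step is *$j$-rough* if at least one of these two sets is not $j$-flat in $B(y,R_j)$. Let $n_J$ be the number of $j\in\{1,\dots,J\}$ for which it is $j$-rough.

A *process in $\Omega$* is a sequence $P_0,\dots,P_T$ of finite, possibly empty, sets related by steps, in which every step with site in $\Omega$ has length at most $\delta$. Steps outside $\Omega$ are unrestricted. We define
$$\mathrm{cost}_J(\Omega)=\sum_{\text{steps with site in }\Omega}\lambda^{n_J}\cdot\text{length}.$$
These notions are invariant under reversal of time. A process in $\Omega$ is also a process in every subset of $\Omega$. A point is *visited* if it belongs to some $P_t$.

Let $\psi:Y\to\mathbb R$ be 1-Lipschitz; we call $\psi(y)$ the *height* of $y$. For a bounded open interval $I$, let $S(I)=\psi^{-1}(I)$. A process *fills* $I$ if every open subinterval of length greater than $\delta$ contains the height of a visited point.

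Consider a process in $S(I)$, where $I=(v_-,v_+)$ and $P_0\cap S(I)=\emptyset$. Each visited point of $S(I)$ has a *parent*: a nearest point of the set just before its first insertion. Following parents, we leave $S(I)$ through steps of length at most $\delta$. Call the point a *left point* if we leave at height at most $v_-$, and a *right point* otherwise. By the time a left point of height $v$ is visited, $(v_-,v)$ is filled. For a right point, $(v,v_+)$ is filled.

**Lemma 1 (Sweeping)** *Let $J\ge0$.*

*(a) If a process in $S(I)$ fills $I$ and $P_0\cap S(I)=\emptyset$, then $\mathrm{cost}_J(S(I))\ge|I|-g_J$.*

*(b) If in addition $P_T\cap S(I)=\emptyset$, then $\mathrm{cost}_J(S(I))\ge\frac32|I|-g_J$.*

*(c) If a process in $B^\circ(z,r)$ visits $z$ and $P_0$ misses this ball, then $\mathrm{cost}_J(B^\circ(z,r)\setminus\{z\})\ge r-g_J$.*

### 2.2 The coordinates

We may assume that $|X|\ge2$ and that $\beta$ is an integer. From now on, $x\lesssim y$ means $x\le\beta^Cy$ for an absolute constant $C$. Fix $\varphi:X\to\ell_1$ with
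$$d(x,y)/D\le\|\varphi(x)-\varphi(y)\|_1\le d(x,y).$$

Adjoin a point $*$ at distance $M>\operatorname{diam}X$ from all points of $X$, obtaining $X^*$. This space is still $\beta$-decomposable: add the core $\{*\}$ if $r<M$, and otherwise use the single core $X^*$. Let $\varphi(*)$ be any point of $\varphi(X)$, so that $\varphi$ remains 1-Lipschitz. We will define $f$ on sets containing $*$, and embed $P\subseteq X$ as $f(P\cup\{*\})$.

Let $A=160000\beta^2$, and let $K$ be the least power of two with $K\ge10^6\beta^2$. Choose $\delta$ so that $16000\beta K\delta$ is at most the smallest distance in $X^*$. Place $X^*$ isometrically in a normed space. Subdivide the segment between every two of its points into equal parts of length at most $\delta$. Let $Y$ be the finite set of all endpoints of these parts.

For each *offset* $0\le i<\log_2K$, we use Section 2.1 with $g_j=2^{i+1}\delta K^j$. For a fixed offset and a *level* $j\ge1$, write
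$$g=g_j,\qquad w=100g,\qquad\sigma=1000g,\qquad s=8\beta\sigma.$$
Then $R_j=2000\beta s$ and $R_{j-1}\le\sigma/16$. We keep the levels with $s\le M$. Every nonzero distance of $X^*$ lies in $[s,2s)$ for exactly one offset and level.

Fix an offset and a level $j$. For $\Omega,P,Q\subseteq Y$, let $\rho_\Omega(P,Q)$ be the minimum of $\sigma$ and the least $\mathrm{cost}_{j-1}(\Omega)$ of a process in $\Omega$ from $P$ to $Q$. This is a pseudometric on the subsets of $Y$.

**Lemma 2** *The pseudometric $\rho_\Omega$ has the following properties.*

*(i) If $P\cap\Omega=Q\cap\Omega$, then $\rho_\Omega(P,Q)=0$.*

*(ii) For nonempty $P\subseteq X^*$ and $y\in X^*$, one can pass from $P$ to $P\cup\{y\}$ by steps of length at most $\delta$ and total length at most $2d(y,P)$. Hence $\rho_\Omega(P,P\cup\{y\})\le2d(y,P)$.*

*(iii) If $z\in P$, $B^\circ(z,2g)\subseteq\Omega$, and $Q$ misses this ball, then $\rho_\Omega(P,Q)\ge g$.*

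*(iv) If $x\in X^*$, $Q\subseteq X^*$ and $B^\circ(x,\sigma/4)\subseteq\Omega$, then $\rho_\Omega(\{x\},Q)\ge\frac12\min\{d(x,Q),\sigma/16\}$.*

**Proof:** Part (i) holds because steps outside $\Omega$ are free. For (ii), walk along the segment to $y$ from a nearest point of $P$. Insert each subdivision point, and then delete the previously inserted one. Part (iii) follows from Lemma 1(c).

For (iv), let $r=\min\{d(x,Q),\sigma/16\}$. We may assume $r>0$, and then $r\ge2g_0$ by the choice of $\delta$. Take $\psi=d(x,\cdot)$, and any process in $\Omega$ from $\{x\}$ to $Q$. Some step deletes the last point of $B^\circ(x,r)$, and leaves a point of height in $[r,r+\delta]$. So we can stop the process at the first appearance of a point of height in $[r,\sigma/8]$.

With respect to $I=(0,\sigma/4)$, this point is a left or a right point. Thus the stopped process fills $(0,r)$ or $(\sigma/8,\sigma/4)$. In the second case, Lemma 1(a) gives cost at least $\sigma/8-g_{j-1}\ge r$.

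In the first case, consider a step with site $y\in S((0,r))$. Both of its sets meet $B(y,R_{j-1})$ only inside $B^\circ(x,r)$. So the step is not $k$-rough for any $k\le j-1$ with $w_k\ge2r$. Let $J\le j-1$ be the largest index with $w_J<2r$, or $J=0$ if there is none. On $S((0,r))$ we get
$$\mathrm{cost}_{j-1}=\mathrm{cost}_J\ge r-g_J\ge r/2.\qquad\square$$

The next lemma is due to Lee and Naor [LN05]. We include a proof for our form of the hypothesis.

**Lemma 3** *Let $V$ be a finite $\gamma$-decomposable subset of a pseudometric space with distance $\rho$, where $\gamma\ge1$. Every 1-Lipschitz map $\varphi:V\to\ell_1$ has an $O(\gamma)$-Lipschitz extension $\Phi$ to the whole space, with values in the convex hull of $\varphi(V)$.*

**Proof:** Let $r(u)=\rho(u,V)$. For each integer $k$, take random cores $W$ with separation $2^{k+3}$, pick $x_W\in W$, and put
$$a_{k,W}(u)=\max\{0,\ \min\{2^{k+2}-\rho(u,W),\ r(u)-2^{k-1}\}\}.$$
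These functions are 1-Lipschitz. At most three are nonzero at $u$, and for those $\rho(u,x_W)=O(\gamma r(u))$. Considering the $k$ with $2^k\le r(u)<2^{k+1}$ shows that $a(u):=E\sum a_{k,W}(u)\ge r(u)/8$. For $r(u)>0$ define
$$\Phi(u)=\frac1{a(u)}\,E\sum a_{k,W}(u)\varphi(x_W).$$
For $r(u)=0$, use the value of $\varphi$ at distance zero from $u$.

Let $r(u)\ge r(u')$. If $\rho(u,u')\ge r(u)$, then $\Phi(u)$ and $\Phi(u')$ are both averages of $\varphi$ over points within $O(\gamma\rho(u,u'))$ of $u$. Otherwise, use the identity
$$a(u)(\Phi(u)-\Phi(u'))=E\sum\big(a_{k,W}(u)-a_{k,W}(u')\big)\big(\varphi(x_W)-\Phi(u')\big).$$
The sum has at most six nonzero terms, each of norm $O(\gamma r(u)\rho(u,u'))$. $\square$

Now take two independent families of cores in $X^*$.

- The *small cores* $V$ have separation $\sigma$. Let $V^+=\{y\in Y:d(y,V)<\sigma/4\}$. These sets are at least $\sigma/2$ apart, and have diameter at most $s/4$.
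- The *large cores* $U$ have separation $1000s$. Let $U'=\{y\in Y:d(y,U)\le3s\}$ and $U^+=\{y\in Y:d(y,U)<500s\}$. The sets $U^+$ are disjoint, and have diameter at most $R_j$.

For $x,x'\in V$, Lemma 2(ii) and (iv) give
$$\frac{d(x,x')}{32\beta}\le\rho_{V^+}(\{x\},\{x'\})\le4d(x,x').$$
Fix $x_V\in V$. By Lemma 3, the map $\{x\}\mapsto\varphi(x)-\varphi(x_V)$, $x\in V$, extends to a map $\Phi_V$ on all subsets of $Y$. Its Lipschitz constant for $\rho_{V^+}$ is $\lesssim1$, and $\|\Phi_V\|_1\le\beta\sigma$.

For $P\subseteq Y$ we define a *gate*, an *occupancy* and a *label*:
$$G_U(P)=\min\Big\{1,\ \frac1g\min_{F\ j\text{-flat in }U'}\rho_{U^+}(P,F)\Big\},$$
$$O_V(P)=\min\{1,\ \rho_{V^+}(P,\emptyset)/g\},$$
$$\Lambda_V(P)=\Big(\sigma,\ \ \min_{x\in V}\rho_{V^+}(P,\{x\}),\ \ \Phi_V(P)\Big).$$
By Lemma 2, $O_V(P)=0$ if $P$ misses $V^+$, and $O_V(P)=1$ if $P$ meets $V$. For each pair with $U\cap V\ne\emptyset$, we form the block
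$$f_{U,V}(P)=G_U(P)\,O_V(P)\,\Lambda_V(P).$$

The vector $f(P)$ is the concatenation of these blocks over all offsets, levels, and outcomes of the random cores. Each block is multiplied by the probability of its outcome.

**Lemma 4** *Suppose $G_U(P)<1$. Then:*

*(i) at most $200A$ of the small cores $V$ that meet $U$ have $P\cap V^+\ne\emptyset$;*

*(ii) any $p\in P\cap U$ and $q\in P$ with $d(p,q)<2s$ are joined by a chain in $P$ with consecutive distances less than $s$.*

**Proof:** There is a set $F$, $j$-flat in $U'$, with $\rho_{U^+}(P,F)<g$. By Lemma 2(iii), each point of $P$ or $F$ within $499s$ of $U$ has a partner in the other set at distance less than $2g$.

For (i), points of $P$ in different sets $V^+$ are at least $500g$ apart. Their partners lie in $U'$ and are more than $w$ apart, so (F2) applies.

For (ii), the partners of $p$ and $q$ lie in $U'$. By (F1), they are joined by a chain in $F$ that stays within $200(2s+4g)+w+2g\le499s$ of $U$. The partners of its points, together with $p$ and $q$, form a chain in $P$ with consecutive distances at most $w+4g<s$. $\square$

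### 2.3 The distortion

The following two lemmas give Theorem 1, after rescaling $f$. In both, $P_0$ and $Q_0$ are nonempty subsets of $X$, and $P=P_0\cup\{*\}$, $Q=Q_0\cup\{*\}$.

**Lemma 5** $CM(P_0,Q_0)\lesssim D\,\|f(P)-f(Q)\|_1$.

**Proof:** Put $N=\|f(P)-f(Q)\|_1$. By symmetry, it suffices to connect every point of $P_0$ to $Q_0$ by a graph on $P_0\cup Q_0$ of length $\lesssim DN$.

Root a minimum spanning tree of $P$ at $*$. For $p\ne*$, let $b_p$ be the length of the edge from $p$ toward the root, and let $a_p=d(p,Q_0)$. *Keep* this edge if $b_p\le a_p$, and delete it otherwise. All edges at $*$ are deleted. For each remaining component $Z\subseteq P_0$, join its top vertex $p$ to the nearest point of $Q_0$, and write $a_Z=a_p$. The resulting graph has length
$$\sum_{\text{kept}}b_p+\sum_Za_Z.$$

*Kept edges.* Consider the offset and level with $s\le b_p<2s$. With probability at least $1/4$, the point $p$ lies in a large core $U$ and a small core $V$. The endpoints of a minimum spanning tree edge cannot be joined by a chain of strictly shorter edges. So $G_U(P)=1$ by Lemma 4(ii). Also $O_V(P)=1$, while $O_V(Q)=0$ because $a_p\ge s$. Hence the two blocks differ by at least $\sigma\gtrsim b_p$.

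Two points $p,p'$ treated at the same offset and level are at least $s$ apart, since the tree path between them contains the edge of $p$ or the edge of $p'$. They therefore use different blocks, and
$$\sum_{\text{kept}}b_p\lesssim N.\tag{1}$$

*Long components.* Let $\theta=\beta^{-C'}/D\le1/3$, where $C'$ is a large absolute constant. By (1), the components whose edges have total length at least $\theta a_Z$ contribute $\lesssim DN$ to $\sum a_Z$.

*Short components.* Let $Z$ have total length less than $\theta a$, where $a=a_Z$. The distance $b=d(Z,P\setminus Z)$ is attained by a tree edge $zq$ with $z\in Z$. If this edge leads toward the root, then $b>a$. Otherwise it is the deleted edge of $q$, so $b>a_q\ge a-\theta a-b$. In both cases $b\ge a/3$.

Take the offset and level with $s\le b<2s$. Then $a\lesssim\sigma$. With probability at least $1/4$ there are cores with $z\in U\cap V$, and then $G_U(P)=O_V(P)=1$ as before. Since $P\cap V^+\subseteq Z$, Lemma 2(i) and (ii) give
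$$\rho_{V^+}(P,\{z\})\le2\theta a.\tag{2}$$

Let $\nu=\|f_{U,V}(P)-f_{U,V}(Q)\|_1$ and $t=G_U(Q)O_V(Q)$. The first coordinate shows that $(1-t)\sigma\le\nu$. Labels have norm $\lesssim\sigma$, so
$$\|\Lambda_V(P)-\Lambda_V(Q)\|_1\lesssim\nu.\tag{3}$$

Put $\varepsilon=\nu+\theta a$. By (2) and the second coordinate in (3), some $x\in V$ has $\rho_{V^+}(Q,\{x\})\lesssim\varepsilon$. The last part of the label and the Lipschitz bound on $\Phi_V$ then give $\|\varphi(x)-\varphi(z)\|_1\lesssim\varepsilon$. We have $x\ne*$, because $\operatorname{diam}V<M$. Hence $d(x,z)\lesssim D\varepsilon$.

By Lemma 2(iv), either $\sigma\lesssim\varepsilon$ or $d(x,Q)\lesssim\varepsilon$. Since $a\lesssim\sigma$ and $d(z,Q)\ge2a/3$, both alternatives give
$$a\lesssim D(\nu+\theta a).$$
The implied constant does not depend on $C'$. Choosing $C'$ large, we obtain $a\lesssim D\nu$.

Short components treated at the same offset and level are at least $s$ apart, so they use different blocks. Their total contribution to $\sum a_Z$ is therefore $\lesssim DN$. $\square$

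**Lemma 6** $\|f(P)-f(Q)\|_1\lesssim CM(P_0,Q_0)$.

**Proof:** Consider one step between subsets of $Y$, with site $y$ and length $\ell\le\delta$. Fix an offset, a level $j$, and the cores. If $V$ meets $U$, then $V^+\subseteq U^+$. So by Lemma 2(i), a block can change only if $y\in U^+$, and this holds for at most one $U$.

If the step is not $j$-rough, then both of its sets are $j$-flat in $U'\subseteq B(y,R_j)$. The gate is zero for both, and nothing changes.

Suppose the step is $j$-rough, and let $\eta=\lambda^{n_{j-1}}\ell$. The two sets are within $\eta$ of each other in every $\rho_\Omega$. In particular, $G_U$ changes by at most $\eta/g$. At most one small core has $y\in V^+$, and its block changes by $\lesssim\eta$.

For every other $V$, the vector $O_V\Lambda_V$ is unchanged and has norm $\lesssim\sigma$. If $G_U$ changes at all, then it is less than 1 for one of the two sets. By Lemma 4(i), at most $200A$ of these vectors are then nonzero. So the total change at level $j$ is $\lesssim\eta$.

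Along the rough levels, $n_{j-1}$ takes the values $0,1,2,\dots$ in turn. Summing over levels and offsets, the step changes $f$ by
$$\lesssim\ \ell\cdot\frac{\log_2K}{1-\lambda}\ \lesssim\ \ell.$$

By Lemma 2(ii), inserting a point into a nonempty subset of $X^*$ changes $f$ by $\lesssim$ its distance to that subset. Take an optimal graph for $CM(P_0,Q_0)$, and search it outward from $P_0$. This inserts the points of $Q\setminus P$ along distinct edges, so $\|f(P)-f(P\cup Q)\|_1\lesssim CM(P_0,Q_0)$. The same holds with $P$ and $Q$ exchanged. $\square$

## 3 The sweeping lemma

In this section we prove Lemma 1. We use induction on $J$, for all height functions, intervals and processes at once.

For each $J$, part (c) follows from part (a). Take $\psi=d(z,\cdot)$. With respect to $(-1,r)$, the point $z$ must be a right point, so the process fills $(0,r)$.

It remains to prove (a) and (b). We may assume $|I|>\delta$, since otherwise both bounds are negative. Write $I=(v_-,v_+)$, and abbreviate $\mathrm{cost}_J(S(I))$ to $\mathrm{cost}_J(I)$.

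### 3.1 The two fronts

Let $l_t$ be the largest height of a left point visited by time $t$, or $v_-$ if there is none. Let $r_t$ be the smallest height of a right point visited by time $t$, or $v_+$ if there is none. No visited height $v$ satisfies $l_T<v<r_T$, so $r_T-l_T\le\delta$.

This gives the case $J=0$. The chains of parents of a left point and of a right point use different insertions. So the insertions in $S(I)$ have total length at least
$$(l_T-v_-)+(v_+-r_T)\ge|I|-\delta.$$
In part (b), reversing time gives the same bound for the deletions. Both parts follow, since $g_0\ge2\delta$.

Each step decreases $r_t-l_t$ by at most $\delta$. Let $t^*$ be the first time at which this difference is at most $\delta$, and let $m=l_{t^*}$. Then $m<r_{t^*}\le m+\delta$. We will use the following fact.

> $(\star)$ If a height $v\in(v_-,m)$ is visited by time $t$, then $(v_-,v)$ is filled by time $t$.

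For $t\ge t^*$ this holds because $l_t\ge m$. For $t<t^*$ we have $v<r_t$, so the point of height $v$ is a left point. Symmetrically, by the time a height $v\in(m+\delta,v_+)$ is visited, $(v,v_+)$ is filled.

### 3.2 A rough step forces extra cost

Let $J\ge1$, and assume the lemma for $J-1$. Write
$$g=g_J,\quad w=100g,\quad R=R_J,\quad L=R+w,\quad e=g_{J-1}\le g/100.$$
Let $\kappa=1$ when proving (a), and $\kappa=3/2$ when proving (b). Let $H_0$ be the set of heights in $I$ within distance $L$ of $v_-$, of $v_+$, or of $[m,m+\delta]$. Its measure is at most $5L$.

**Lemma 7** *Suppose a $J$-rough step has site $y$ of height $u\in I\setminus H_0$. Then some open interval $I'\subseteq(u-L,u+L)$ satisfies*
$$\mathrm{cost}_{J-1}(I')\ge\kappa|I'|+g/3.$$

**Proof:** By symmetry we may assume $(u-L,u+L)\subseteq(v_-,m)$. All costs in this proof are $\mathrm{cost}_{J-1}$.

*Case 1: there are visited points $p,q$ with heights in $[u-R,u+R]$, such that $|\psi(p)-\psi(q)|\le g$ and $d(p,q)>w$.* They need not be present at the same time.

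For (a), put $v=\psi(p)$ and $I'=(v-10g,v+10g)$. Let $z$ be the first visited point with height in $[v+10g,v+40g]$; it exists because $I$ is filled. By $(\star)$, $\psi(z)\le v+20g$. Therefore, until $z$ arrives, all sites in $B^\circ(z,20g)\setminus\{z\}$ lie in $S(I')$. By (c), those steps cost at least $20g-e$.

One of $p,q$ is more than $50g$ away from $z$. The open ball of radius $9g$ around it lies in $S(I')$ and is disjoint from $B^\circ(z,20g)$. By (c), it contributes a further $9g-e$. The total is at least $|I'|+9g-2e$.

For (b), consider the disjoint balls $B^\circ(p,50g)$ and $B^\circ(q,50g)$. They lie in $S(I')$ for an interval $I'\subseteq(u-L,u+L)$ of length at most $101g$. Each ball is empty at the start and at the end. So (c) applies before the visit to its center and, with time reversed, after that visit. The total is at least $4(50g-e)\ge\frac32|I'|+g/3$.

*Case 2: visited points with heights in $[u-R,u+R]$ are within distance $w$ whenever their heights differ by at most $g$.*

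Let $P_\tau$ be a set of the rough step that is not $J$-flat in $B(y,R)$. Cutting $[u-R,u+R]$ into $200A$ intervals of length $g$ shows that (F2) holds. So (F1) fails for some $p,q\in P_\tau\cap B(y,R)$.

List the points of $P_\tau$ with heights between $\psi(p)$ and $\psi(q)$ in order of height, from $p$ to $q$. Suppose that consecutive heights differ by at most $g$. Then the list is a chain with consecutive distances at most $w$.

For a point $p'$ of the list, take a shortest sublist from $p$ to $p'$ whose consecutive heights still differ by at most $g$. Any two consecutive links of this sublist span more than $g$ in height. It therefore has at most $2d(p,q)/g+1$ links, and $d(p,p')\le200\,d(p,q)+w$. This would give (F1).

Hence $P_\tau$ contains points of heights $v_1<v_2$ in $[u-R,u+R]$, with $v_2-v_1>g$, and no point of height strictly between them.

For (a), take $I'=(v_1,v_2)$. By $(\star)$ it is filled by time $\tau$, and $S(I')$ is empty at times $0$ and $\tau$. Part (b) for $J-1$ gives cost at least $\frac32|I'|-e\ge|I'|+g/3$.

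For (b), consider the intervals
$$I_1=(v_1-g,v_1),\qquad I_2=(v_1,v_1+g),\qquad I_3=(v_2,v_2+g).$$
The point of height $v_1$ is a left or a right point. So by time $\tau$, either $I_1$ is filled or both $I_2$ and $I_3$ are. Likewise, the point of height $v_2$ shows that either $I_3$ is filled or both $I_1$ and $I_2$ are. Thus $P_0,\dots,P_\tau$ fills at least two of the three intervals.

The same is true of the reversed process $P_T,\dots,P_\tau$. So one of the three intervals is filled by both processes; take it as $I'$. The two processes use different steps, and part (a) for $J-1$ gives cost at least $2g-2e\ge\frac32|I'|+g/3$. $\square$

### 3.3 The extra cost pays for the discount

Among the heights in $I\setminus H_0$ of sites of $J$-rough steps, choose a maximal set $u_1,\dots,u_k$ with mutual distances at least $2L$. Lemma 7 gives disjoint intervals $I'_1,\dots,I'_k$. Let
$$H=H_0\cup\bigcup_i\,[u_i-2L,u_i+2L].$$
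This set has measure at most $(4k+5)L$. It contains every $I'_i$, and the height of every $J$-rough site in $S(I)$.

Cut $I$ at the endpoints of the components of $H$, and at the endpoints of the intervals $I'_i$. We get at most $4k+7$ open intervals, among them all the $I'_i$. Each inherits the hypotheses of the part being proved. So its $\mathrm{cost}_{J-1}$ is at least $\kappa$ times its length minus $e$, and each $I'_i$ has a surplus of $g/3$.

Outside $H$ we have $\mathrm{cost}_J=\mathrm{cost}_{J-1}$. Inside $H$ we have $\mathrm{cost}_J\ge\lambda\,\mathrm{cost}_{J-1}$. Since $1-\lambda=g/(60L)$ and $\lambda\ge1/2$,
$$\begin{aligned}
\mathrm{cost}_J(I)&\ge\kappa|I|-(1-\lambda)\kappa(4k+5)L-(4k+7)e+\lambda kg/3\\
&\ge\kappa|I|+kg\Big(\frac16-\frac1{10}-\frac1{25}\Big)-\frac g8-\frac{7g}{100}\\
&\ge\kappa|I|-g.
\end{aligned}$$
This proves Lemma 1, and completes the proof of Theorem 1. $\square$

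## 4 Applications and limits

### 4.1 Ground spaces

Suppose a random partition has cells of diameter at most $\beta r$, and keeps each ball $B(x,r)$ inside one cell with probability at least $1/2$. Within each cell, the points whose balls are uncut form a core in the sense of Definition 1. Hence spaces of doubling dimension $k\ge1$ are $O(k)$-decomposable [GKL03], and weighted graphs excluding a fixed minor are $O(1)$-decomposable [KPR93]. Theorem 1 gives the following bounds.

| Ground space $X$ | Distortion of CM in $\ell_1$ | Embedding of $X$ |
|---|---|---|
| Subset of $\ell_1$ or $\ell_2$ of doubling dimension $k\ge2$ | $k^{O(1)}$ | isometric |
| Weighted tree or series-parallel graph | $O(1)$ | [GNRS04] |
| Weighted planar graph, or graph of fixed treewidth | $O(1)$, given the cited preprints | [Ope26a, Ope26b] |
| $n$ points, fixed doubling dimension or fixed excluded minor | $O(\sqrt{\log n})$ | [GKL03, Rao99] |

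### 4.2 Locality-Sensitive Hashing

Let $\gamma=\beta^CD$, and fix a radius $r$. Write the metric $\|f(P)-f(Q)\|_1$ as a weighted sum of cuts. Select each cut of weight $\omega$ independently with probability $1-\exp(-\omega/(\gamma r))$. Hash a set to the list of its sides in the selected cuts.

Two sets collide with probability $\exp(-\|f(P)-f(Q)\|_1/(\gamma r))$. This is at least $\exp(-1)$ if $CM(P,Q)\le r$, and at most $\exp(-c/\gamma)$ if $CM(P,Q)\ge cr$. For $c>\gamma$ we obtain a locality-sensitive family in the sense of [IM98], with exponent $\gamma/c$. In the first three rows of the table, the exponent does not depend on the sizes of the sets, on $|X|$, or on $\Delta$. We make no claim about the time needed to evaluate the hash functions.

### 4.3 Two lower bounds

The occupied-cell embedding of [IT03] is *monotone*: no coordinate decreases when a point is inserted. No monotone map can prove Theorem 1, even on the line.

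To see this, let $P_i$ consist of the multiples of $2^{-i}$ in $[0,1]$. Then $CM(P_{i-1},P_i)=1/2$ and $CM(P_0,P_n)\le1$. For a monotone map, $\ell_1$ distances add up along $P_0\subset\dots\subset P_n$. Its distortion is therefore at least $n/2=\frac12\log_2\Delta$.

The decomposability hypothesis cannot be dropped either. The cube $\{0,1\}^k$ is a subset of $\ell_1$ and is $O(k)$-decomposable. The following argument is the one that Khot and Naor [KN06] used for EMD.

**Lemma 8** *Every embedding of CM over $\{0,1\}^k$ into $\ell_1$ has distortion $\Omega(k)$.*

**Proof:** For large $k$, there is a linear code $\mathcal C$ of dimension $\lfloor k/2\rfloor$ such that both $\mathcal C$ and its dual have minimum distance at least $k/10$; a random code will do. Given an embedding $f$, put $F(x)=f(\mathcal C+x)$.

The Fourier coefficients of a $\mathcal C$-invariant Boolean function are supported on the dual code. Decomposing $F$ into cuts therefore gives
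$$E\|F(x)-F(y)\|_1\le5\,E\|F(x)-F(x')\|_1,$$
where $x,y$ are independent and uniform, and $x'$ is a random neighbor of $x$.

We have $CM(\mathcal C+x,\mathcal C+x')\le|\mathcal C|$. On the other hand, with probability $1-o(1)$, the $2|\mathcal C|$ points of $\mathcal C+x$ and $\mathcal C+y$ are pairwise at least $k/10$ apart. Then $CM(\mathcal C+x,\mathcal C+y)\ge|\mathcal C|k/10$. $\square$

## 5 Conclusions

Over a $\beta$-decomposable ground space, passing from points to sets under the Connectivity Metric increases the $\ell_1$ distortion by a factor of at most $\beta^{O(1)}$. The map $\varphi$ enters the construction only through Lemma 3. So the same proof works when $\varphi$ takes values in any normed space, and then embeds CM into an $\ell_1$-sum of copies of that space.

Three questions remain open.

- Our coordinates are built from shortest-path distances in a graph on all subsets of $Y$, so computing them directly takes time exponential in $|Y|$. Can an embedding with the same guarantee be computed in polynomial time, given $\varphi$ and the decompositions?
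- We have not optimized the exponent of $\beta$. Is the linear dependence forced by Lemma 8 the right one?
- Decomposability is sufficient, but we have not shown that it is necessary. Which subsets of $\ell_1$ have a Connectivity Metric that embeds into $\ell_1$ with bounded distortion?

## References

[ACC+26] G. Antonelli, E. Caputo, N. Cavallucci, L. Nalon, A. Naor, and P. Wald. Planar lamplighter is not of negative type. arXiv:2608.16706, 2026.

[BBG20] I. Banakh, T. Banakh, and J. Garbulińska-Węgrzyn. The completion of the hyperspace of finite subsets, endowed with the $\ell^1$-metric. arXiv:2004.02019, 2020.

[BDK66] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B*, 2, 1966.

[Cha02] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[EM97] T. Eiter and H. Mannila. Distance measures for point sets and their computation. *Acta Informatica*, 34, 1997.

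[FRT04] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69, 2004.

[GKL03] A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 2003.

[GNRS04] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 24, 2004.

[GO26] C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

[IM98] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.

[IT03] P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.

[Jon90] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102, 1990.

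[KN06] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334, 2006.

[KPR93] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

[LN05] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 160, 2005.

[NP11] A. Naor and Y. Peres. $L_p$ compression, traveling salesmen, and stable walks. *Duke Math. J.*, 157, 2011.

[Ope26a] OpenAI. Planar graph metrics embed into $L_1$ with constant distortion. Preprint, github.com/openai/math, 2026.

[Ope26b] OpenAI. $L_1$ embeddings of graphs of bounded treewidth. Preprint, github.com/openai/math, 2026.

[Rao99] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG*, 1999.
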